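\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SC}{\mathrm{SC}}

\title{Many Platforms, Unattributable Harm, and Public Backlash:\\ Tight Bounds on the Social Cost of Eroding Standards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A content moderation standard erodes as bad actors learn to evade it. Khan and Wright showed that it can still induce socially optimal effort, provided that it overreacts to harmful events. Their model has one platform, so every harm has a known source. We determine how far such regulation can go when $n\ge2$ platforms contribute additively to the risk and harms cannot be traced. Our regulator knows all cost and harm functions, commits to any history-dependent rule for public, platform-specific standards, may waive standards at will, and selects among pure perfect public equilibria. It collects no money and can raise standards only after a harm. Over instances whose first-best discounted social cost is at least $k$ times the damage from one harm, the worst-case ratio of achievable to first-best cost is
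\[
1+\Theta\Big(\min\Big\{\frac{n}{\ln n},\ \Big(\frac{n^2}{k}\Big)^{1/3},\ \Big(\frac{n^2}{k}\Big)^{1/2}\Big\}\Big),
\]
with absolute constants, for all $n\ge 2$ and $k>0$. The lower bound uses identical platforms and allows arbitrarily severe overreaction. Evidence about the source with likelihood ratio at most $L\le n/2$ does no more to it than replace $(n,k)$ by $(n/L,k/L)$.
\end{abstract}

\section{Introduction}

A false story that ends in violence has often circulated on several social media platforms. The public sees the outcome, but it rarely learns whose moderation failed. The resulting demand for stricter rules therefore falls on the whole industry.

Khan and Wright \cite{kw} showed that such a backlash can serve as an incentive. In their model, a public standard prescribes a minimum level of moderation effort. The standard drifts downward as authors of disinformation adapt to it, and jumps upward after a harm. To postpone the jump, the platform voluntarily keeps its effort above a threshold. A suitable jump makes this threshold socially optimal, and any such jump must overshoot the optimum.

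They study standards in place of strict liability because responsibility for a harm is hard to assign. With one platform, however, the backlash always reaches the right firm. With $n$ platforms, each must expect to suffer from every harm if it is to care about its own. That suffering takes the form of excessive moderation, which is a real cost to society. How much of this cost could a better rule avoid?

We answer this question up to constant factors. After reviewing related work in Section~\ref{sec:related}, we extend the model to $n$ platforms with additive risks in Section~\ref{sec:model}. We give the regulator full knowledge, commitment, unlimited memory, a separate standard for each platform, the right to waive standards, and its choice of pure perfect public equilibrium. We keep the restrictions that define the problem: standards are public, they erode, they rise only after a harm, and no money changes hands.

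The answer depends on $n$ and on $k$, the first-best discounted social cost measured in harms. When damages and effort costs are comparable, $k$ is roughly the number of harms in the industry per discounting horizon. The worst-case excess cost, as a multiple of the first-best cost, has three regimes.

\begin{center}
\begin{tabular}{ll}
\toprule
Range of $k$ & Relative excess cost\\
\midrule
$k\le(\ln n)^3/n$ & $\Theta(n/\ln n)$\\
$(\ln n)^3/n\le k\le n^2$ & $\Theta\big((n^2/k)^{1/3}\big)$\\
$k\ge n^2$ & $\Theta\big(n/\sqrt k\big)$\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:results} establishes these bounds. We first show that calibrating the backlash as in \cite{kw} loses a factor of order $n$ whenever damages are a constant share of the first-best cost, however patient the platforms are. We then prove our main result, the lower bound against all rules. Finally, we give three explicit rules that match it. One consequence concerns industries that grow in proportion to their number of platforms, so that $k=\Theta(n)$: the best possible guarantee there is a factor of $\Theta(n^{1/3})$.

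\section{Background and Related Work}\label{sec:related}

\subsection{Regulating Platforms}
The closest work is \cite{kw}, from which we take the cost and harm assumptions, the erosion process, and the use of backlash as an incentive. The results described above are its Theorem~1 and Propositions~3 and~4. They concern the effort that one platform sustains, and do not bound the social cost of sustaining it. Other work studies audits of filtering algorithms \cite{cen} and the limits that competition places on moderation \cite{sasaki}. Our platforms interact only through the regulator's inability to tell their harms apart.

\subsection{Collective Penalties}
Holmstr\"om \cite{holm} showed that group penalties can solve moral hazard in teams, and Segerson \cite{seg} applied this idea to pollution from unidentified sources. In our setting, fining every platform the full damage from every harm would achieve the first best, because fines are transfers. A raised standard is instead a nonmonetary sanction, which is socially costly \cite{shavell}. Punishments that occur in equilibrium are a classical source of inefficiency in repeated partnerships \cite{rmm,amp}. We quantify this inefficiency in the worst case.

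\subsection{Repeated Games with Many Players}
Patience can restore efficiency under suitable monitoring \cite{flm}, and rates of convergence have been studied for fixed games \cite{ht}. In the opposite direction, incentives fail when each player has little influence on the public signal \cite{flp,pru}. The sharpest such results that we know are due to Sugaya and Wolitzky. They bound incentives in terms of discounting, monitoring precision, and the variance of payoffs \cite{sw1}. Under independent player-level noise, they also show that cooperation fails when per-capita channel capacity is much smaller than the discount rate, and give a near converse \cite{sw2}.

The signal-to-noise reasoning in this literature already points to $k\approx n^2$ as the critical scale. Its impossibility bounds, however, need control of the range or the variance of payoffs. We have neither, since a regulator may impose an enormous overreaction with tiny probability. Our lower bound uses only first moments, and it gives the size of the loss on both sides of the critical scale.

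Two of our tools are borrowed. Lemma~\ref{lem:fluct} is in the spirit of Burkholder's weak-type inequality for the martingale square function \cite{burk}. Lemma~\ref{lem:impl} uses promised continuation values \cite{ss,aps}, as do dynamic contracts for accident prevention \cite{bmrv}. We prove both lemmas directly.

\section{Modeling Unattributable Harm}\label{sec:model}

\subsection{Platforms and Harm}
There are $n\ge2$ platforms. In period $t=0,1,\dots$, platform $i$ privately chooses effort $e_{i,t}\in[0,\infty)$ at cost $c_i(e_{i,t})$. At most one harm occurs per period, and it originates on platform $i$ with probability $h_i(e_{i,t})$. Let $H_t\in\{0,1\}$ indicate a harm, and let $\bar h_t=\sum_ih_i(e_{i,t})$ be its probability.

\begin{assump}\label{as:shape}
Each platform has $c_i(0)=0$, $c_i'>0$, $c_i''>0$, $h_i>0$, $h_i'<0$ and $h_i''\ge0$. Moreover, $\sum_ih_i(0)<1$.
\end{assump}

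Each $c_i$ is therefore unbounded. This corresponds to the assumption in \cite{kw} that maximal effort is sufficiently costly. A harm costs society $D>0$, and everyone discounts by $\gamma\in(0,1)$. We write $\eta=1-\gamma$. The social cost and its first-best value are
\[
\SC=\E\sum_{t\ge0}\gamma^t\Big(\sum_ic_i(e_{i,t})+D\bar h_t\Big),\qquad
\OPT=\frac1\eta\sum_i\big(c_i^*+Dh_i^*\big).
\]
Here $e_i^*$ minimizes $c_i+Dh_i$, and $c_i^*=c_i(e_i^*)$, $h_i^*=h_i(e_i^*)$. Put $h^*=\sum_ih_i^*$. An \emph{instance} is a choice of $\gamma$, $D$, and the functions $c_i,h_i$.

\begin{assump}\label{as:evidence}
Harms are public, but their sources are not. A harm from platform $i$ produces a public signal with distribution $Q_i$ on a finite set, where $Q_i(y)\le L\,Q_j(y)$ for all $i,j,y$.
\end{assump}

Our main case is $L=1$, in which the signal says nothing about the source.

\subsection{Eroding Standards}
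Platform $i$ faces a public standard $s_{i,t}\ge0$. As in Assumption~1 of \cite{kw}, enforcement ensures that $e_{i,t}\ge s_{i,t}$. No fines are paid, and effort is otherwise unobserved.

An \emph{erosion law} consists of a set of levels $S\subset[0,\infty)$ and drift probabilities $g(s)\ge g_0>0$. The set $S$ contains $0$ and has finitely many points in each bounded interval. For $s>0$, let $\chi(s)$ be the largest level strictly below $s$.

\begin{assump}\label{as:erosion}
At the start, and after each harm, the regulator may set any standards. After a period without harm, each positive standard $s$ drops to $\chi(s)$ with probability $g(s)$, independently of effort. The regulator may then lower standards further, but may not raise them.
\end{assump}

\subsection{Rules and Their Social Cost}
A \emph{rule} commits the regulator to its choices as a function of the public history, which may include public coin flips. Each platform minimizes its expected discounted effort cost. An \emph{equilibrium} is a pure perfect public equilibrium: efforts are functions of the public history, and no platform gains by deviating after any such history.

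\begin{definition}
Fix an erosion law and the signal distributions. For $k>0$, let
\[
\rho(n,k)=\sup_{\text{instances with }\OPT\ge kD}\ \ \inf_{\text{rules and equilibria}}\ \frac{\SC}{\OPT}.
\]
\end{definition}

The rule may be tailored to the instance. Note that $\rho$ is nonincreasing in $k$.

\section{Formal Results}\label{sec:results}

For real $n\ge2$ and $k>0$, define
\[
B(n,k)=\min\big\{n/\ln n,\ (n^2/k)^{1/3},\ (n^2/k)^{1/2}\big\}.
\]

Consider an equilibrium with finite social cost. Let $W_{i,t}$ be platform $i$'s expected discounted cost from period $t$ on, given the public history. Given the history at $t$, let $W^{j}$ be the expectation of $W_{i,t+1}$ after a harm from platform $j$, and $W^{0}$ its expectation after no harm. We call $p_{i,t}=\gamma(W^i-W^0)$ the \emph{price} that platform $i$ attaches to a harm. A one-period deviation to effort $e$ costs it $c_i(e)+p_{i,t}h_i(e)$ plus a term independent of $e$. Hence
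\begin{equation}\label{eq:foc}
p_{i,t}=-\frac{c_i'(e_{i,t})}{h_i'(e_{i,t})}\qquad\text{whenever } e_{i,t}>s_{i,t}.
\end{equation}

\subsection{Social Cost Under a Calibrated Backlash}
Under the scheme of \cite{kw}, a platform whose standard has fully eroded exerts first-best effort until the next harm. With many platforms, any equilibrium with this property is expensive.

\begin{restatable}{prop}{propcal}\label{prop:cal}
Let $L=1$. Suppose that an equilibrium starts with all standards at zero and each platform exerting $e_i^*>0$, and that play restarts in the same way if no harm occurs. Then
\[
\SC\ge\OPT+(n-1)Dh^*/\eta.
\]
\end{restatable}

\textbf{The appendix contains all proofs.}

If damages make up half of the first-best cost, the ratio is at least $(n+1)/2$ for every discount factor. A regulator might hope to do better by tolerating some harms, rewarding quiet spells, or targeting platforms in turn. The next subsection limits all such attempts at once.

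\subsection{A Lower Bound for Every Rule}
We describe hard instances by their marginal cost of preventing harm. Fix $k,x_0>0$ and a continuously differentiable function $\mu:(0,x_0]\to(0,\infty)$ with $\mu'<0$ and $\int_0^{x_0}\mu=\infty$. One should think of $k$ as the number of unavoidable harms per horizon, $x$ as the number of avoidable ones, and $\mu(x)$ as the cost of preventing one more. Let $F(x)=\int_x^{x_0}\mu$, and let $x(\cdot):[0,\infty)\to(0,x_0]$ be the inverse of $x\mapsto F(x)+x_0-x$.

\begin{definition}
For an integer $T\ge k+x_0$, the \emph{test instance} has $D=1$, $\eta=1/(2T)$, and identical platforms with
\[
c_i(e)=\frac\eta nF(x(e)),\qquad h_i(e)=\frac\eta n\big(k+x(e)\big).
\]
\end{definition}

\begin{restatable}{lemma}{lemtest}\label{lem:test}
The test instance satisfies Assumption~\ref{as:shape}. It has $\bar h_t\le1/2$, $-c_i'(e)/h_i'(e)=\mu(x(e))$, and $\OPT=k+\min_x\,(F(x)+x)\ge k$.
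\end{restatable}

Increasing $T$ leaves $\OPT$ unchanged and makes harms rare relative to erosion. A moderate standard is then seldom in force, so effort must mostly be induced by prices. A high price makes a platform's total cost fluctuate with the harms of the entire industry. The next lemma shows that this fluctuation must appear in the first moment.

\begin{definition}
Given $\lambda>0$, platform $i$ is \emph{pressed} in period $t$ if $s_{i,t}>0$, or if $p_{i,t}>0$ and
\begin{equation}\label{eq:pressed}
\bar h_t\min\{p_{i,t}^2,\ \lambda p_{i,t}\}\ge L\eta\lambda^2/16.
\end{equation}
\end{definition}

\begin{restatable}{lemma}{lemfluct}\label{lem:fluct}
Fix $n,k,x_0,\mu$, an erosion law, and numbers $\lambda>0$ and $F^\circ\ge0$. For all sufficiently large $T$, every equilibrium of every rule with finite social cost on the test instance satisfies, for each $i$,
\[
\frac1T\sum_{t<T}\Pr[i\text{ is pressed in period }t]\le\frac{2053\,m_i}{\lambda}+\frac14,
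\]
where $m_i=\E\sum_{t\ge0}\gamma^t\,\big|c_i(e_{i,t})-\eta F^\circ/n\big|$.
\end{restatable}

\begin{restatable}{thm}{thmlower}\label{thm:lower}
There is an absolute constant $\alpha>0$ with the following property. For all $n\ge2$ and $k>0$, every erosion law, and all signal distributions satisfying Assumption~\ref{as:evidence} with $1\le L\le n/2$,
\[
\rho(n,k)\ge1+\alpha\,B(n/L,\,k/L).
\]
This holds even if the supremum defining $\rho$ is restricted to identical platforms.
\end{restatable}

To see where the cube root comes from, take $L=1$ and suppose that the industry suffers $x\ge1$ harms per horizon. Keeping every platform at price $p$ then costs about $np\sqrt x$ in total. If $\mu(x)=\lambda/\sqrt x$, this cost is $n\lambda$ whichever $x$ the regulator aims for. Abandoning incentives costs $x_0$, so setting $x_0=n\lambda$ leaves the regulator no good option. Yet the effort needed to prevent almost all avoidable harms costs only about $\lambda\sqrt{x_0}=x_0^{3/2}/n$. Equating this with $k$ gives $x_0/k=(n^2/k)^{1/3}$.

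\subsection{Rules That Match the Lower Bound}
Our rules ignore the signals and work under every erosion law. Rescale costs so that $D=1$. Let $\hat e_i(p)$ minimize $c_i+ph_i$ over $[0,\infty)$. It is nondecreasing in $p$, and $\hat e_i(1)=e_i^*$.

The regulator keeps a \emph{reserve} for each platform. This is an amount of future excess moderation that the platform owes but may yet be forgiven. Quiet periods draw the reserve down, and harms replenish it.

\begin{definition}
A \emph{reserve scheme} specifies initial reserves $u_{i,0}$ in a bounded interval $[0,\bar u]$ and prices $p_{i,t}\in[0,1]$ as functions of the current reserves. It also specifies the next reserves, in $[0,\bar u]$, as functions of the current reserves, the recommended efforts $e_{j,t}$, and $H_t$. It is \emph{solvent} if
\begin{equation}\label{eq:solvent}
\gamma u_{i,t+1}\le u_{i,t}+\big(c_i^*-c_i(e_{i,t})\big)^++p_{i,t}(H_t-\bar h_t)
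\end{equation}
for all $i$ and both values of $H_t$, whenever each $e_{j,t}$ either equals $\hat e_j(p_{j,t})$ or is at least $e_j^*$. Here $\bar h_t$ is computed from the recommended efforts.
\end{definition}

\begin{restatable}{lemma}{lemimpl}\label{lem:impl}
For every solvent reserve scheme there are a rule and an equilibrium in which the reserves follow the scheme, each $e_{i,t}$ either equals $\hat e_i(p_{i,t})$ or is at least $e_i^*$, and
\begin{equation}\label{eq:excess}
\SC-\OPT=\sum_iu_{i,0}+\E\sum_{t\ge0}\gamma^t(\bar h_t-h^*).
\end{equation}
\end{restatable}

The rule in Lemma~\ref{lem:impl} still overreacts. After each harm it sets standards at or above $e_i^*$, and it waives them after one quiet period. The design problem is to keep the reserves small without letting prices collapse. We use a constant price when $k$ is small, a price quadratic in the reserve in the middle range, and a price linear in the reserve when $k$ is large.

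\begin{restatable}{thm}{thmupper}\label{thm:upper}
Consider any instance with $n\ge2$ platforms and any erosion law, and let $K=\OPT/D$. Each of the following bounds is achieved by some rule and equilibrium:
\begin{enumerate}
\item[(a)] $\SC/\OPT\le1+2n/\ln n$;
\item[(b)] $\SC/\OPT\le1+7(n^2/K)^{1/3}$;
\item[(c)] $\SC/\OPT\le1+9n/\sqrt K$, provided that $K\ge n^2$.
\end{enumerate}
If the platforms are identical, these rules give them all the same standard.
\end{restatable}

Each bound is nonincreasing in $K$, and for $k\le n^2$ the third term of $B(n,k)$ is at least the second. The two theorems therefore give the following.

\begin{cor}
If harms are unattributable ($L=1$), then for all $n\ge2$, all $k>0$, and every erosion law,
\[
1+\alpha B(n,k)\le\rho(n,k)\le1+9B(n,k).
\]
In particular, $\rho(n,k)\to1$ along a sequence of pairs $(n,k)$ if and only if $k/n^2\to\infty$.
\end{cor}

\section{Conclusions}
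Backlash is attractive because it seems to need no finding of responsibility. Our results show what the absence of that finding costs. Memory helps: once $k$ is of order $n^2$, it reduces the linear loss of a calibrated backlash to a constant factor. Below that scale, no rule in our model escapes the cube-root loss or, for the smallest $k$, the loss of order $n/\ln n$.

These are worst-case statements. In the hard instances, standards erode much faster than harms arrive. A regulator whose standards outlast the gaps between harms can simply keep them near $e_i^*$. We have not tried to optimize the constant $\alpha$, and the value that our proof gives is very small.

\subsection{Future Work}
\paragraph{Evidence.} Theorem~\ref{thm:lower} limits what inconclusive evidence can achieve. Our rules do not use evidence, so we have not shown that its dependence on $L$ is tight.

\paragraph{Private information.} The lower bound concerns public standards and public strategies. It does not cover confidential standards, or platforms that observe and report on one another.

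\paragraph{Equilibrium selection.} Theorem~\ref{thm:upper} provides one good equilibrium for a fully informed regulator. We do not know whether the same rates can be guaranteed in every equilibrium.

\section{Ethical Considerations}
The rules in Theorem~\ref{thm:upper} impose excessive moderation, sometimes very severe, on platforms that may have done nothing wrong. Their purpose is to show that the lower bound is tight, and we do not propose them as policy. Our social cost also omits the loss to users whose lawful speech is removed during an overreaction.

\appendix
\section{Appendix}

Each result is restated before its proof. We write $\E_t$ for expectation given the public history at the start of period $t$, and $X=\E\sum_t\gamma^t\bar h_t$ for the expected discounted number of harms.

\propcal*
\begin{proof}
We may assume that $\SC$ is finite. Since $e_i^*>0$ minimizes $c_i+Dh_i$, equation \eqref{eq:foc} gives $p_{i,0}=D$. Since $L=1$, the continuation after a harm does not depend on its source. After no harm, the continuation cost is again $W_{i,0}$. Hence
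\[
W_{i,0}=c_i^*+\gamma W_{i,0}+Dh^*.
\]
Summing over $i$ gives $\SC\ge\sum_iW_{i,0}=(\sum_ic_i^*+nDh^*)/\eta$, which is the claim.
\end{proof}

\lemtest*
\begin{proof}
The map $x\mapsto F(x)+x_0-x$ has derivative $-(1+\mu)$ and sends $(0,x_0]$ onto $[0,\infty)$. Thus $x(0)=x_0$, and with $\mu$ and $\mu'$ evaluated at $x(e)$,
\[
x'=-\frac1{1+\mu}<0,\qquad (F\circ x)'=\frac\mu{1+\mu}>0,\qquad x''=(F\circ x)''=\frac{-\mu'}{(1+\mu)^3}>0.
\]
This gives the sign conditions and the ratio $-c_i'/h_i'$. Also $c_i(0)=0$ and $\bar h_t\le\sum_i h_i(0)=\eta(k+x_0)\le1/2$. The formula for $\OPT$ follows from its definition.
\end{proof}

\lemfluct*
\begin{proof}
Put $c^\circ=\eta F^\circ/n$. For $t\le T$ we have $\gamma^t\ge1-t\eta\ge1/2$. Choose $b>0$, independent of $T$, with $F(x(b))\ge F^\circ+n\lambda$. We bound the expected number of pressed periods $t<T$ of three kinds.

\paragraph{Case 1: $s_{i,t}>b$.}
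Here $c_i(e_{i,t})-c^\circ\ge\eta\lambda$. The period thus contributes at least $\gamma^t\eta\lambda\ge\lambda/(4T)$ to the sum defining $m_i$. The expected number of such periods is at most $4Tm_i/\lambda$.

\paragraph{Case 2: $0<s_{i,t}\le b$.}
Let $R=|S\cap[0,b)|$ and $r_t=|S\cap[0,\min\{s_{i,t},b\})|$. The counter $r_t$ lies in $[0,R]$ and can increase only after a harm. In a period of the present kind, it falls by at least one with conditional probability at least $(1-\bar h_t)g_0\ge g_0/2$.

The expected number of harms before period $T$ is at most $T\eta(k+x_0)=(k+x_0)/2$. The expected total fall of the counter is therefore at most $R(1+(k+x_0)/2)$. So the expected number of such periods is at most $R(2+k+x_0)/g_0$. This bound depends on neither $T$ nor the rule, and it is at most $T/4$ for large $T$.

\paragraph{Case 3: $p_{i,t}>0$ and \eqref{eq:pressed} holds.}
Consider the martingale
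\[
N_t=\E_t\sum_{\tau\ge0}\gamma^\tau\big(c_i(e_{i,\tau})-c^\circ\big),\qquad\text{for which}\quad \E|N_t|\le m_i.
\]
Let $\Psi(z)=z^2/2$ for $|z|\le2\lambda$, and $\Psi(z)=2\lambda|z|-2\lambda^2$ otherwise. This function is convex, has a bounded derivative, and satisfies $0\le\Psi(z)\le2\lambda|z|$. Define
\[
G_t(a)=\Psi(N_t+a)-\Psi(N_t)-\Psi'(N_t)\,a,
\]
which is convex and nonnegative in $a$. By the martingale property,
\begin{equation}\label{eq:telescope}
\sum_{t<T}\E\,G_t(N_{t+1}-N_t)=\E\Psi(N_T)-\E\Psi(N_0)\le2\lambda m_i.
\end{equation}
If $|N_t|\le\lambda$, then $G_t(a)=a^2/2$ for $|a|\le\lambda$, and so by convexity
\begin{equation}\label{eq:gap}
G_t(a)\ge\tfrac12\min\{a^2,\lambda|a|\}\qquad\text{for all }a.
\end{equation}

Condition on the history at $t$. Let $a_0$ be the mean of $N_{t+1}-N_t$ given no harm, and $a_i$ its mean given a harm from platform $i$. By the definition of the price, $a_i-a_0=\gamma^tp_{i,t}\ge p_{i,t}/2$. Thus $\max\{|a_0|,|a_i|\}\ge p_{i,t}/4$.

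The source of a harm affects the public history only through the signal, and $Q_j\ge Q_i/L$. Since $G_t\ge0$, the mean of $G_t(N_{t+1}-N_t)$ given a harm from any $j$ is at least $1/L$ times its mean given a harm from $i$. Jensen's inequality and $1-\bar h_t\ge\bar h_t/L$ now give
\[
\E_tG_t(N_{t+1}-N_t)\ge(1-\bar h_t)G_t(a_0)+\frac{\bar h_t}LG_t(a_i)\ge\frac{\bar h_t}L\big(G_t(a_0)+G_t(a_i)\big).
\]
If $|N_t|\le\lambda$, then by \eqref{eq:gap} and \eqref{eq:pressed} the right side is at least
\[
\frac{\bar h_t}{32L}\min\{p_{i,t}^2,\lambda p_{i,t}\}\ge\frac{\eta\lambda^2}{512}=\frac{\lambda^2}{1024\,T}.
\]
By \eqref{eq:telescope}, the expected number of Case 3 periods with $|N_t|\le\lambda$ is at most $2048\,Tm_i/\lambda$. By Markov's inequality, the expected number of periods $t<T$ with $|N_t|>\lambda$ is at most $Tm_i/\lambda$.

Adding the three cases gives $2053\,Tm_i/\lambda+T/4$.
\end{proof}

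\thmlower*
\begin{proof}
Put $\nu=n/L\ge2$ and $\kappa=k/L$. In each case below we specify a test instance, take $T$ large enough for Lemma~\ref{lem:fluct}, and fix any rule and equilibrium with finite social cost. Write $x_{i,t}=x(e_{i,t})$. By \eqref{eq:foc} and Lemma~\ref{lem:test},
\begin{equation}\label{eq:mu}
p_{i,t}=\mu(x_{i,t})\qquad\text{whenever } s_{i,t}=0\text{ and }x_{i,t}<x_0.
\end{equation}

\paragraph{Case 1: $\kappa\ge\nu^2$.}
Here $B(\nu,\kappa)=\nu/\sqrt\kappa$. Let $\lambda=\sqrt\kappa\ge2$, and note that $n\lambda\le k$. Take
\[
x_0=k,\qquad\delta=\frac{n\lambda}{10^4},\qquad\mu(x)=\frac14\Big(1+\frac\delta x\Big),\qquad F^\circ=F(\delta).
\]
Since $\mu>1/4$, we have $F^\circ\ge(k-\delta)/4\ge k/5$. Evaluating $F(x)+x$ at $x=k$ and at $x=\delta$ gives $\OPT\le2k$ and $\OPT\le k+F^\circ+\delta$.

We claim that $F(x)+x\ge F^\circ+|F(x)-F^\circ|$ for all $x$. For $x\le\delta$ this holds because $F(x)\ge F^\circ$. For $x>\delta$ it holds because $\mu\le1/2$ on $[\delta,x]$, so that $0\le 2(F^\circ-F(x))\le x$. Summing over platforms and periods gives $\SC\ge k+F^\circ+\sum_im_i$. Hence
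\[
\SC-\OPT\ge\sum_im_i-\delta.
\]

A platform that exerts positive effort is pressed. Indeed, either its standard is positive, or \eqref{eq:mu} gives $p_{i,t}>1/4$. In the latter case $\min\{p_{i,t}^2,\lambda p_{i,t}\}\ge1/16$ and $\bar h_t\ge\eta k=L\eta\lambda^2$, so \eqref{eq:pressed} holds.

A period $t<T$ with zero effort contributes $\gamma^t\eta F^\circ/n\ge\lambda/(20T)$ to the sum defining $m_i$. The expected fraction of such periods is thus at most $20m_i/\lambda$. With Lemma~\ref{lem:fluct}, we obtain $1\le2073\,m_i/\lambda+1/4$, that is, $m_i\ge\lambda/2764$. Therefore $\SC-\OPT\ge n\lambda/4000$, and
\begin{equation}\label{eq:case1}
\rho(n,k)-1\ge\frac{n\lambda}{8000\,k}=\frac{\nu}{8000\sqrt\kappa}.
\end{equation}

\paragraph{Case 2: $\kappa<\nu^2$.}
Let $M=B(\nu,\kappa)=\min\{\nu/\ln\nu,(\nu^2/\kappa)^{1/3}\}\ge1$. Take
\[
x_0=Mk,\qquad\lambda=\frac{x_0}n,\qquad\mu(x)=\lambda\Big(\frac Lx+\sqrt{\frac Lx}\Big),\qquad F^\circ=0.
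\]
Since $M\le\nu/\ln\nu\le\nu^2$, we have $M\ln M\le2\nu$. We also have $M^{3/2}\sqrt\kappa\le\nu$. Thus
\[
F(k)\le\lambda\big(L\ln M+2\sqrt{Lx_0}\big)=k\Big(\frac{M\ln M}\nu+\frac{2M^{3/2}\sqrt\kappa}\nu\Big)\le4k,
\]
and so $\OPT\le k+F(k)+k\le6k$.

Let $y_t=\frac1n\sum_ix_{i,t}$, so that $\bar h_t\ge\eta y_t$. Suppose that $y_t<x_0/2$. Then at least $n/2$ platforms have $x_{i,t}\le2y_t<x_0$. Each of them either has a positive standard or, by \eqref{eq:mu}, has
\[
p_{i,t}\ge\mu(2y_t)\ge\lambda\max\Big\{\frac L{2y_t},\sqrt{\frac L{2y_t}}\Big\}.
\]
In the latter case $\min\{p_{i,t}^2,\lambda p_{i,t}\}\ge\lambda^2L/(2y_t)$, so \eqref{eq:pressed} holds. All of these platforms are therefore pressed. Whatever the value of $y_t$, it follows that
\[
1\le\frac{2y_t}{x_0}+\frac2n\,\big|\{i: i\text{ is pressed in period }t\}\big|.
\]
Take expectations and average over $t<T$. Since $\gamma^t\ge1/2$, we have $\frac1T\sum_{t<T}\E y_t\le2X/(T\eta)=4X$. Lemma~\ref{lem:fluct} and $n\lambda=x_0$ then give
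\[
1\le\frac{8X}{x_0}+\frac{4106\sum_im_i}{x_0}+\frac12.
\]
Because $F^\circ=0$, the social cost is $X+\sum_im_i$. Hence $\SC\ge x_0/8212$, and $\rho(n,k)\ge M/50000$.

Finally, monotonicity of $\rho$ and \eqref{eq:case1} give $\rho(n,k)\ge\rho(n,n^2/L)\ge1+1/8000$. Consequently
\[
\rho(n,k)-1\ge\frac{\rho(n,k)}{8001}\ge\frac{M}{8001\cdot50000}.
\]
Together with \eqref{eq:case1}, this proves the theorem.
\end{proof}

\lemimpl*
\begin{proof}
In addition to the reserve, the regulator records a \emph{debt} $d_{i,t}\ge0$, with $d_{i,0}=0$. If period $t$ immediately follows a harm, it sets $s_{i,t}\ge e_i^*$ so that
\[
c_i(s_{i,t})=c_i^*+d_{i,t}.
\]
This is possible because $c_i$ is continuous, increasing and unbounded. In all other periods it sets $s_{i,t}=0$. These choices respect Assumption~\ref{as:erosion}. The regulator recommends $e_{i,t}=\max\{s_{i,t},\hat e_i(p_{i,t})\}$, which minimizes $c_i+p_{i,t}h_i$ over $[s_{i,t},\infty)$. The recommendation equals $s_{i,t}$ after a harm, and $\hat e_i(p_{i,t})\le e_i^*$ otherwise.

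Let $\sigma_{i,t}$ be the right side of \eqref{eq:solvent} minus its left side. Then $0\le\sigma_{i,t}\le\beta$, where $\beta=\bar u+\max_jc_j^*+1$. Update the debt by
\[
\gamma d_{i,t+1}=\begin{cases}\sigma_{i,t}&\text{if period $t$ immediately follows a harm},\\ d_{i,t}+\sigma_{i,t}&\text{otherwise.}\end{cases}
\]
All of these quantities use recommended efforts, so they are functions of the public history. Put $V_{i,t}=c_i^*/\eta+u_{i,t}+d_{i,t}$. In both cases, substitution gives
\begin{equation}\label{eq:promise}
\gamma V_{i,t+1}=V_{i,t}-c_i(e_{i,t})+p_{i,t}(H_t-\bar h_t).
\end{equation}

Suppose that the other platforms follow their recommendations while platform $i$ uses any strategy. We first show that $\E[\gamma^tV_{i,t}]\to0$. Fix $j\ne i$. In any period that does not immediately follow a harm, platform $j$ exerts at most $e_j^*$, so a harm has probability at least $h_j^*>0$. Hence infinitely many harms occur almost surely. Let $\ell_t$ be the last period before $t$ that immediately follows a harm, or $0$ if there is none. The debt update gives
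\[
\gamma^td_{i,t}=\sum_{\tau=\ell_t}^{t-1}\gamma^\tau\sigma_{i,\tau}\le\beta\gamma^{\ell_t}/\eta.
\]
Since $\ell_t\to\infty$ almost surely and reserves are bounded, the claim follows by bounded convergence.

If platform $i$ chooses $e\ge s_{i,t}$ in period $t$, then by \eqref{eq:promise} the conditional expectation of $c_i(e)+\gamma V_{i,t+1}$ is
\[
V_{i,t}+\big[c_i(e)+p_{i,t}h_i(e)\big]-\big[c_i(e_{i,t})+p_{i,t}h_i(e_{i,t})\big]\ge V_{i,t},
\]
with equality at $e=e_{i,t}$. Iterating and passing to the limit shows that every strategy costs at least $V_{i,0}$, and that the recommended one costs exactly $V_{i,0}$. The same argument applies from every public history. The recommendations thus form an equilibrium with $\SC=\sum_i(c_i^*/\eta+u_{i,0})+X$, which is \eqref{eq:excess}.
\end{proof}

\thmupper*
\begin{proof}
Take $D=1$, so that $K=\OPT$. Define
\[
\hat h(p)=\sum_ih_i(\hat e_i(p)),\qquad\phi(p)=\sum_i\min_e\big(c_i(e)+ph_i(e)\big).
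\]
The function $\phi$ is nonnegative, nondecreasing and concave, with supergradient $\hat h(p)$ at $p$. Hence
\begin{equation}\label{eq:phi}
p\,\hat h(p)\le\phi(p)\le\phi(1)=\eta K\qquad\text{for }p\in[0,1].
\end{equation}
If all platforms have the same price $p$, the efforts in Lemma~\ref{lem:impl} satisfy $\bar h_t\le\hat h(p)$. Each scheme below treats identical platforms identically, as does the rule of Lemma~\ref{lem:impl}. This gives the last sentence of the theorem.

\paragraph{Part (a): A constant price.}
We have $\int_{1/n}^1\hat h(p)\,dp=\phi(1)-\phi(1/n)\le\eta K$. Hence some $p\in[1/n,1]$ satisfies $p\,\hat h(p)\le\eta K/\ln n$. Give every platform the constant price $p$ and the constant reserve $u=p\,\hat h(p)/\eta$. This scheme is solvent because
\[
\gamma u=u-p\,\hat h(p)\le u+p(H_t-\bar h_t).
\]
By \eqref{eq:excess} and $np\ge1$,
\[
\SC-\OPT\le\frac{(np+1)\hat h(p)}\eta\le\frac{2np\,\hat h(p)}\eta\le\frac{2nK}{\ln n}.
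\]

\paragraph{Part (b): A quadratic price.}
If $K<1/n$, then $7(n^2/K)^{1/3}>7n>2n/\ln n$, and part (a) suffices. Otherwise let $\bar u=4(K^2/n)^{1/3}\le4K$. All platforms share one reserve, with $u_0=\bar u$ and
\[
p_t=\min\Big\{1,\frac{u_t^2}{8K}\Big\},\qquad Z_t=\frac{p_t(H_t-\bar h_t)}{u_t},\qquad u_{t+1}=\min\Big\{\bar u,\frac{u_t(1+Z_t)}\gamma\Big\}.
\]
Since $|Z_t|\le p_t/u_t\le\bar u/(8K)\le1/2$, the reserve stays positive, and the scheme is solvent. In the equilibrium of Lemma~\ref{lem:impl} we have $\E_tZ_t=0$. By \eqref{eq:phi},
\[
\E_tZ_t^2\le\frac{p_t}{u_t^2}\,p_t\bar h_t\le\frac\eta8.
\]

Let $f(u)=u^{-2}+2u\bar u^{-3}-3\bar u^{-2}$ for $0<u\le\bar u$, and $f(u)=0$ for $u>\bar u$. This function is continuously differentiable and has three properties:
\begin{itemize}
\item $f(u)-u^{-2}$ is concave;
\item $u^2f(u)$ is nonincreasing, so $f\ge0$ and $f(u/\gamma)\le\gamma^2f(u)$;
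\item $u^{-2}\le f(u)+3\bar u^{-2}$.
\end{itemize}
For $z\ge-1/2$ we have $(1+z)^{-2}-1+2z=z^2(3+2z)/(1+z)^2\le8z^2$. Applying this to $u^{-2}$, and Jensen's inequality to $f(u)-u^{-2}$, gives
\[
\E_tf\big(u_t(1+Z_t)\big)\le f(u_t)+\eta u_t^{-2}.
\]
Capping the reserve at $\bar u$ does not change $f$. Using the other two properties and $\gamma(1+\eta)\le1$,
\[
\E_tf(u_{t+1})\le\gamma^2\big((1+\eta)f(u_t)+3\eta\bar u^{-2}\big)\le\gamma f(u_t)+3\eta\bar u^{-2}.
\]
Since $f(u_0)=0$, induction gives $\E f(u_t)\le3\bar u^{-2}$, and hence $\E u_t^{-2}\le6\bar u^{-2}$, for all $t$.

If $p_t=1$, then $\bar h_t\le h^*$. Otherwise \eqref{eq:phi} gives $\bar h_t\le\eta K/p_t=8\eta K^2u_t^{-2}$. Therefore, by \eqref{eq:excess},
\[
\SC-\OPT\le n\bar u+48K^2\bar u^{-2}=7(nK)^{2/3}.
\]
Dividing by $K$ proves (b).

\paragraph{Part (c): A linear price.}
Let $\bar u=8\sqrt K$ and $\theta=2/\bar u\le1/8$. Each platform has its own reserve, with $u_{i,0}=\bar u$. Write $\Delta_{i,t}=(h_i(e_{i,t})-h_i^*)^+$ for its excess risk, and set
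\[
p_{i,t}=\min\{1,\theta u_{i,t}\},\qquad Z_{i,t}=\frac{p_{i,t}(\Delta_{i,t}+H_t-\bar h_t)}{u_{i,t}},
\]
\[
u_{i,t+1}=\min\Big\{\bar u,\frac{u_{i,t}(1+Z_{i,t})}\gamma\Big\}.
\]
Since $0\le\Delta_{i,t}\le\bar h_t$, we have $|Z_{i,t}|\le\theta$, so reserves stay positive. If $\Delta_{i,t}>0$, then $e_{i,t}=\hat e_i(p_{i,t})<e_i^*$, and optimality of $\hat e_i(p_{i,t})$ gives $p_{i,t}\Delta_{i,t}\le c_i^*-c_i(e_{i,t})$. The scheme is therefore solvent. In the equilibrium of Lemma~\ref{lem:impl},
\[
\E_tZ_{i,t}=\frac{p_{i,t}\Delta_{i,t}}{u_{i,t}},\qquad\E_tZ_{i,t}^2\le\theta^2\big(\Delta_{i,t}^2+\bar h_t(1-\bar h_t)\big)\le\theta^2\bar h_t.
\]

Now let $f(u)=\ln(\bar u/u)+u/\bar u-1$ for $0<u\le\bar u$, and $f(u)=0$ for $u>\bar u$. This function is continuously differentiable, nonnegative and nonincreasing, and $f(u)+\ln u$ is concave. Since $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$, for such $z$ and for $u\le\bar u$ we have
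\[
f\big(u(1+z)\big)\le f(u)+uf'(u)z+z^2=f(u)-(1-u/\bar u)z+z^2.
\]
If $\Delta_{i,t}>0$, then $p_{i,t}<1$, so $u_{i,t}<\bar u/2$ and $\E_tZ_{i,t}=\theta\Delta_{i,t}$. If $\Delta_{i,t}=0$, then $\E_tZ_{i,t}=0$. Dividing by $\gamma$ and capping at $\bar u$ cannot increase $f$. In both cases, therefore,
\[
\E_tf(u_{i,t+1})\le f(u_{i,t})-\frac\theta2\Delta_{i,t}+\theta^2\bar h_t.
\]
Multiply by $\gamma^t$, take expectations, and sum over $t$. Every partial sum of $\gamma^t\big(f(u_{i,t})-f(u_{i,t+1})\big)$ is at most zero, because $f\ge0$ and $f(u_{i,0})=0$. Hence $\E\sum_t\gamma^t\Delta_{i,t}\le2\theta X$.

Let $X^*=h^*/\eta\le K$. Summing over platforms and using $K\ge n^2$,
\[
X-X^*\le2n\theta X=\frac{nX}{2\sqrt K}\le\frac X2.
\]
Since $X$ is finite, $X\le2X^*\le2K$, and then $X-X^*\le n\sqrt K$. By \eqref{eq:excess},
\[
\SC-\OPT\le n\bar u+n\sqrt K=9n\sqrt K.
\]
Dividing by $K$ proves (c).
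\end{proof}

\end{document}
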